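# On the Sufficient Budget of LoRe-AC-Band: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem on LoRe-AC-Band, which gives a budget under which this configurator is claimed to return an ϵ-optimal configuration. We do not prove the theorem at full strength, because it is false as stated. On an explicit problem satisfying its assumptions, the success probability stays below 1% however large the budget is. We then prove a corrected theorem with the same budget factor and at least the claimed success probability. It requires limits that do not depend on the competitors, caps that do not distort improving statistics, and a modified convergence term. The proof consists of a round count, a bound on the stored statistic, and an argument with nested events.

## 1 Introduction

Algorithm configuration (AC) searches for parameter values under which an algorithm performs well. AC-Band (Brandt et al., 2023) does this by a sequence of elimination tournaments. LoRe-AC-Band (Anonymous, 2026), which we call the source, also samples near the current winner and stores that winner's statistic for later comparisons. Its main result, Theorem 7, is a sufficient budget for finding an ϵ-optimal configuration.

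Two obstacles stand in the way of such a result. First, the winner and its opponents are selected by the tournament, whereas the assumption linking local and global optimality concerns a fixed configuration and independent opponents. Second, errors that are harmless in one round can add up over several rounds.

We show that both obstacles lead to counterexamples (Theorem 2). We then give a corrected statement with a short proof (Theorem 3). The proof follows the stored statistic, which never decreases. It therefore needs no analysis of when the best arm is eliminated, and no error accumulates across epochs.

The appendices of the source were not available to us. Where its main text leaves a detail open, we follow AC-Band.

## 2 Algorithm Configuration

**Problem formulation.** Let $\Theta$ be the configuration space, equipped with the uniform distribution. Its elements are also called *arms*. A query runs a set $Q\subset\Theta$ with $2\le|Q|\le k$ on one instance and costs one unit of budget. After $t$ uncapped queries of $Q$, each $\theta\in Q$ has a statistic $s_{\theta|Q}(t)$, where larger is better. All functions are taken to be measurable.

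> **(A1)** The limits $S_{\theta|Q}=\lim_{t\to\infty}s_{\theta|Q}(t)$ exist.

We call $\theta$ *ϵ-best in $Q$* if $S_{\theta|Q}\ge\max_{\theta'\in Q}S_{\theta'|Q}-\epsilon$, and **ϵ-optimal** if this holds for every $Q\ni\theta$. The proportion of $\epsilon/2$-optimal configurations is $\tilde\alpha$. The other assumptions of the source are as follows.

> **(A2)** The ϵ-optimal configurations have proportion $\alpha\in(0,1)$.
>
> **(A3)** A fixed $\theta$ that is not ϵ-optimal is ϵ-best in all of $M$ independent uniform sets containing it with probability at most $\psi(M)$, where $\psi$ is strictly decreasing.
>
> **(A5)** With probability at least $1-\delta$, the statistics of $t$ stored and $t$ fresh observations of the previous winner differ by at most $c_t$, where $c_t\to0$.

The source writes (A3) as a lower bound on the probability of an implication, and the form above is its complement. By a uniform set containing $\theta$ we mean $\theta$ together with at most $k-1$ independent uniform draws.

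## 3 Related Work

**AC-Band and CSE.** The closest earlier result is the budget theorem of Brandt et al. (2023). Its argument applies an ϵ-best-arm theorem for Combinatorial Successive Elimination (CSE; Brandt et al., 2022) in each epoch, sums the budgets, and then invokes (A3). Our Lemma 4 is a compact version of their round count. Measuring difficulty by a convergence envelope follows Jamieson & Talwalkar (2016). Our condition on caps is modeled on the trajectory-preserving capping of Hutter et al. (2009).

**Knockout tournaments.** With imprecise comparisons, a knockout tournament can lose one comparison error per round (see Acharya et al., 2016, Section 5.1). Lemma 5 adapts this observation. The oscillation of random knockout tournaments among three cyclically ordered classes was studied by Fischer et al. (2011) and Long & Wagner (2019). Our counterexample realizes their recursion within the assumptions above.

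## 4 LoRe-CSE

LoRe-CSE receives $n\ge k$ arms, a budget $B$ and a stored statistic $s^*$. It proceeds in rounds until one arm remains.

1. If $w>k$ arms are active, form $\lfloor w/k\rfloor$ disjoint sets of size $k$, by position or at random. As in CSE, leftover arms advance without being queried. If $w\le k$, form a single set.
2. Query each set $\lfloor B/(RP_r)\rfloor$ times, capping at $s^*$. Here $R$ is the number of rounds and $P_r$ is the number of sets in the current round $r$.
3. From each set of size $j$, keep the $f(j)\ge1$ arms with the largest recorded statistics.

The remaining arm is returned with its last statistic.

## 5 LoRe-AC-Band

Let $x\in[0,1)$ be the exploration factor. The parameters satisfy

$$n_0>N=\frac{\log\delta}{\log(1-\tilde\alpha)\left(\frac12+x\left(\frac12-2^{-E}\right)\right)},\qquad E=\left\lceil\log_2\frac{n_0}{n_0-N}\right\rceil,\qquad q=1+\frac{k-1}{E}.$$

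Start with $s_0^*=-\infty$. Each epoch $e=1,\dots,E$ has three steps.

1. Create $n_e=\lceil n_0/2^e\rceil+1\ge k$ configurations. In the first epoch all are uniform. Later, a fraction $x$ is uniform and the rest lie near the incumbent.
2. Run LoRe-CSE with budget $B_e$, stored statistic $s^*_{e-1}$ and $f(j)=\max\{1,\lfloor je/(e+k-1)\rfloor\}$.
3. If the returned statistic exceeds $s^*_{e-1}$, store it as $s_e^*$ and make its arm the incumbent. Otherwise keep the incumbent and set $s_e^*=s_{e-1}^*$.

The output $\hat\theta$ is the final incumbent. We write $\mathcal C$ for the set of created configurations, $U$ for the number of uniform draws, and $R^e$ for the number of rounds in epoch $e$.

## 6 Theoretical Guarantees for LoRe-AC-Band

### 6.1 The original statement

Put $C_1=\log_q2$, $C_2=1+\log_q\left(n_0+\frac{4n_0}{n_0-N}\right)$, $C_3=\lceil\log_qk\rceil$ and

$$z_e=\frac{n_0+2^{E+1}}{k}\cdot\frac{C_2+C_3-eC_1}{2^e}.$$

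The convergence term of the source is

$$m_{\rm src}=\max\left\{\tilde\tau,\ \max_{e,r}\left(1+\bar\gamma_{\mathbb A_r}^{-1}\left(\frac{\max\{\epsilon,\tilde\Delta_e\}-c_{\tilde\tau}}2\right)\right)\right\}.$$

Here $\mathbb A_r$ is the set containing the best arm in round $r$, and $\bar\gamma^{-1}_Q(u)$ is the number of queries needed to bring the statistics in $Q$ within $u$ of their limits. The quantity $\tilde\Delta_e$ is the largest elimination gap over the rounds of epoch $e$, widened to include the incumbent's limit. Finally, $\tilde\tau$ is a sample size at which $c_{\tilde\tau}$ is below $\epsilon$ and the relevant gaps.

**Claim 1** (Theorem 7 of the source). *Under (A1)–(A3) and (A5), if $B_e\ge z_e\,m_{\rm src}$ for all $e$, then $\hat\theta$ is ϵ-optimal with probability at least $\min\{1-\delta,\,1-\psi(1/R^E)\}$.*

The printed statement needs three conventions to have content.

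- Its index $e$ is unbound, so we impose the inequality in every epoch.
- It defines $\tilde\tau$ as the maximum of a set that is empty or unbounded. We take the minimum, and $\tilde\tau=1$ if there is no storage error.
- It evaluates $\psi$ at $1/R^E$, so we take $\psi$ to be defined and decreasing on $(0,\infty)$.

**Theorem 2** (Counterexample). *Let $k=2$, $\delta=0.01$ and $\psi(t)=2^{-t}$. There are parameters for which Claim 1 promises success probability above $0.07$, while the following hold.*

1. *On one noise-free problem satisfying all its assumptions, the success probability is below $0.01$ for every sufficiently large budget.*
2. *For every sufficiently large budget, the success probability is below $0.01$ on some problem that satisfies all its assumptions, has $m_{\rm src}=2$, and has limits $S_{\theta|Q}$ independent of $Q$.*

The proof is in Appendix B. Part 1 shows that no change to the budget formula can repair the claim. Replacing $\psi(1/R^E)$ by $\psi(R^E)$ would only increase the promise. The example uses a single CSE call, so it also contradicts the budget theorem of Brandt et al. (2023), with the same reading of $\psi$.

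### 6.2 The corrected statement

By part 1, an additional assumption is unavoidable. We use the following two.

> **(B1)** There is a function $\mu:\Theta\to\mathbb R$ with $S_{\theta|Q}=\mu(\theta)$ for all $Q\ni\theta$.
>
> **(B2)** Under a cap at $s^*$, a statistic above $s^*$ is recorded unchanged, and any other statistic is recorded as at most $s^*$.

Negative mean runtime on i.i.d. instances satisfies (B1) if the means are finite. Win frequencies generally do not. Condition (B2) holds if caps do not affect the statistics. It also holds if an arm allotted $b$ runs is stopped once its total time reaches $b$ times the stored mean runtime. It can fail if every single run is cut off at that mean.

By part 2, the convergence term must change as well. Define

$$\gamma(t)=\sup\{|s_{\theta|Q}(t')-\mu(\theta)|:\ t'\ge t,\ Q\text{ is queried},\ \theta\in Q\}.$$

Only finitely many sets are queried, so $\gamma(t)\to0$ by (A1). Let $\gamma^{-1}(u)=\min\{t:\gamma(t)\le u\}$.

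For the algorithm as described, put $\lambda=\max_eR^e$. In either of the following variants, put $\lambda=1$.

- **Common instances.** Every set is run on the same $b$ instances, where $b$ is the smallest allotment over all epochs and rounds. A configuration's uncapped feedback is determined by the instance alone.
- **Record keeping.** LoRe-CSE returns the largest statistic it recorded in any round, together with the arm that attained it.

Neither variant uses additional queries. For $\eta>0$, let $\Delta(\eta)$ be the smallest of the gaps $\max_{\mathcal C}\mu-\mu(\theta)$, $\theta\in\mathcal C$, that exceeds $\eta$, or $\infty$ if there is none. Set

$$m(\eta)=\min\{t:\ 2\lambda\gamma(t)<\Delta(\eta)\}\ \le\ \gamma^{-1}\!\left(\frac{\eta}{2\lambda}\right).$$

Like $m_{\rm src}$, this quantity depends on the run, so we treat the budget condition as an event.

**Theorem 3** (Sufficient budget, corrected). *Assume (A1), (B1) and (B2). Let $\mathcal B(\eta)$ be the event that $B_e\ge z_e\,m(\eta)$ for all $e$, and let $\mathcal F$ be the event that $\hat\theta$ is not ϵ-optimal.*

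*(a) Under (A3), $\ \mathbb P(\mathcal B(\epsilon)\cap\mathcal F)\le\psi(\lfloor U/(k-1)\rfloor)$.*

*(b) With or without (A3), $\ \mathbb P(\mathcal B(\epsilon/2)\cap\mathcal F)\le(1-\tilde\alpha)^U$.*

The proof is in Appendix A.

**Comparison of the probabilities.** Since $U\ge n_1\ge k$, the bound in (a) is at most $\psi(1)\le\psi(1/R^E)$. A budget for which $\mathcal B(\epsilon)$ holds almost surely therefore gives at least the success probability of Claim 1. If the number of uniform draws per epoch is rounded up, then

$$U\ge n_0\left(\tfrac12+x\left(\tfrac12-2^{-E}\right)\right)\ge\frac{\log\delta}{\log(1-\tilde\alpha)},$$

so the bound in (b) is at most $\delta$.

**Comparison of the budgets.** The factor $z_e$ is unchanged. Assumption (A5), $\tilde\tau$ and $c_{\tilde\tau}$ disappear, because we analyze the rule that stores the statistic itself, as in Algorithm 4 of the source. For $\lambda=1$, accuracy $\epsilon/2$ suffices in (a).

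Our term is more demanding in three respects. It contains $\lambda$, its envelope covers all queried sets, and it uses the smallest gap above $\epsilon$ in place of $\tilde\Delta_e$. To see the problem with $\tilde\Delta_e$, take $\epsilon=1$ and four arms with limits $0,-10,-2,-10$, paired in this order. Let the third arm show the statistic $1$ throughout the run, and let the others be exact. The best arm's first gap is $10$, so $m_{\rm src}$ tolerates errors of $5$. Yet an error of $3$ makes the third arm win.

## 7 Conclusion

The stated assumptions do not imply the budget guarantee for LoRe-AC-Band. With set-independent limits, non-distorting caps and a corrected convergence term, the guarantee has a short proof that holds for every local sampling rule. Finding a comparable guarantee for set-dependent statistics, such as win frequencies, requires further assumptions and is not addressed here.

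## A Proof of the Corrected Guarantee

**Lemma 4** (Queries per set). *If $t\in\mathbb N$ and $B_e\ge z_et$, then every set in epoch $e$ is allotted at least $t$ queries.*

*Proof.* We have $n_e\le u:=(n_0+2^{E+1})/2^e$, so each round has at most $u/k$ sets. Also $f(j)\le\max\{1,j/q\}$ and $q\le k$.

Suppose $w=ak+b>k$ arms are active, with $0\le b<k$. The number $w'$ of survivors satisfies

$$w'-k\le \frac{ak}{q}+(b-k)\le\frac{w-k}{q}.$$

Hence at most $1+\log_qu$ rounds start with more than $k$ arms, and at most $C_3$ rounds follow. Since $2^{E+1}\le4n_0/(n_0-N)$, we get $R^e\le C_2-eC_1+C_3$. Thus $R^eP_r\le z_e$. ∎

If leftover sets are also queried, or $n_e<k$ is allowed, the same proof works with the factor $u/k$ in $z_e$ rounded up.

**Lemma 5** (Stored statistic). *Assume (B1) and (B2). If every set receives at least $t$ queries, then $\mu(\hat\theta)\ge\mu(\theta)-2\lambda\gamma(t)$ for all $\theta\in\mathcal C$.*

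*Proof.* Put $g=\gamma(t)$ and $h=\mu(\theta)-(2\lambda-1)g$. By (B2), $s_E^*$ is an undistorted statistic of $\hat\theta$, so $\mu(\hat\theta)\ge s_E^*-g$. It suffices to show that $s_E^*\ge h$.

Let $\theta$ be created in epoch $e$. The stored statistic never decreases, so we may assume $s^*_{e-1}<h$. By (B2), statistics of at least $h$ are then recorded unchanged in epoch $e$, and all others are recorded below $h$.

The leader of the first set containing $\theta$ has statistic at least $\mu(\theta)-g$. With record keeping this already gives $s_e^*\ge h$. Otherwise, pass to the next set containing that leader, take its leader, and continue. A leader is never discarded from the set it leads. After at most $R^e-1$ steps, we therefore reach the returned arm and its last statistic.

Two statistics of the same arm differ by at most $2g$, so each step lowers the leading statistic by at most $2g$. With common instances the two statistics are equal, and nothing is lost. In both cases the leading statistic stays at least $h$. Hence $s_E^*\ge s_e^*\ge h$. ∎

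*Proof of Theorem 3.* On $\mathcal B(\eta)$, Lemmas 4 and 5 give $\max_{\mathcal C}\mu-\mu(\hat\theta)<\Delta(\eta)$. By the definition of $\Delta(\eta)$, this gap is at most $\eta$. In particular, the uniform draws $X_1,\dots,X_U$ satisfy

$$\max_i\mu(X_i)\le\mu(\hat\theta)+\eta.\tag{1}$$

(a) Put $M=\lfloor U/(k-1)\rfloor$. Fix a $\theta$ that is not ϵ-optimal, and let

$$F_\theta=\{\max_i\mu(X_i)\le\mu(\theta)+\epsilon\},\qquad p=\mathbb P(\mu(X_1)\le\mu(\theta)+\epsilon).$$

In a uniform set containing it, $\theta$ is ϵ-best with probability at least $p^{k-1}$. So (A3) gives

$$\mathbb P(F_\theta)=p^U\le p^{(k-1)M}\le\psi(M).$$

The events $F_\theta$ increase with the real number $\mu(\theta)$. Their union over all $\theta$ that are not ϵ-optimal is thus the union of an increasing sequence of them, and has probability at most $\psi(M)$. By (1), this union contains $\mathcal B(\epsilon)\cap\mathcal F$.

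(b) Under (B1), $\theta$ is η-optimal exactly when $\mu(\theta)\ge\sup_\Theta\mu-\eta$. On $\mathcal B(\epsilon/2)\cap\mathcal F$, inequality (1) shows that no $X_i$ is $\epsilon/2$-optimal. This has probability $(1-\tilde\alpha)^U$. ∎

## B Proof of the Counterexample

**The problem.** Let $\Theta=\{1,\dots,20\}\times[0,1]$ and $\epsilon=22$, and let the statistic be the mean. A configuration $\theta=(j,y)$ has a type and a base value $v(\theta)$:

| Type | Categories $j$ | Proportion | $v(\theta)$ |
|---|---|---|---|
| high | 1–10 | 0.50 | $25+y$ |
| middle | 11–19 | 0.45 | $8+y$ |
| low | 20 | 0.05 | $y$ |

Every observation of $\theta$ equals $v(\theta)$, with two exceptions during the first $T$ queries of a pair:

- In a high–middle pair, the high arm receives $v-10$ and the middle arm receives $v+10$.
- In a middle–low pair, the middle arm receives $v-10$.

For part 1, take $T=\infty$, so that every statistic equals its limit. For part 2, take $T$ equal to the total budget, so that $S_{\theta|Q}=v(\theta)$. In both cases, throughout the run, middle beats high, low beats middle, and high beats low.

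**The assumptions.** Assumption (A1) holds by construction. In the limit, a high arm trails its opponent by at most $4$, and a middle arm by at most $18$. A low arm trails a high arm by at least $24$ and any other arm by at most $9$.

Thus exactly the high and middle arms are ϵ-optimal, $\alpha=0.95$, and $\tilde\alpha\ge1/2$. A low arm is ϵ-best in a pair exactly when its opponent is not high. Hence (A3) holds with $\psi(t)=2^{-t}$.

Take $x=0$ and $n_0=1022$. Then $N\le2\log_2100<14$, so $E=1$, $n_1=512$ and $R^E=9$. No stored observations are used, so (A5) holds vacuously with $c_t=0$. Every statistic is always within $10<\epsilon/2$ of its limit. This gives $m_{\rm src}=2$ for every $T$, so all large budgets meet the budget condition. Claim 1 then promises success probability at least

$$\min\{0.99,\ 1-2^{-1/9}\}>0.07.$$

**The success probability.** The run is a knockout tournament on $512$ independent uniform arms. Let $a_r$ and $b_r$ be the probabilities that a given survivor of round $r$ is high and middle, respectively. Opponents come from disjoint subtournaments, so their types are independent. A pair yields a high winner exactly when it is high–high or high–low. It yields a middle winner exactly when it is middle–middle or middle–high. Therefore

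$$a_{r+1}=a_r^2+2a_r(1-a_r-b_r),\qquad b_{r+1}=b_r^2+2a_rb_r.$$

The iterates, displayed to six decimals, are:

| $r$ | $a_r$ | $b_r$ |
|---|---|---|
| 0 | 0.500000 | 0.450000 |
| 1 | 0.300000 | 0.652500 |
| 2 | 0.118500 | 0.817256 |
| 3 | 0.029268 | 0.861598 |
| 4 | 0.007245 | 0.792785 |
| 5 | 0.002950 | 0.639995 |
| 6 | 0.002115 | 0.413370 |
| 7 | 0.002477 | 0.172623 |
| 8 | 0.004093 | 0.030654 |
| 9 | 0.007919 | 0.001191 |

The output is ϵ-optimal with probability $a_9+b_9<0.01$. ∎

**Remark** (Further epochs). The pseudocode of the source runs an initial CSE call on $n_0$ arms and then continues with further epochs. The counterexample also covers this indexing. Take $n_0=512$, and give the source's neighborhood the categorical weight $2/3$ and radius $1/3$. Since $x=0$, all later configurations share the first winner's category, so the type of the output is unchanged. With probability above $0.99$ this type is low. Low arms have constant observations, so (A5) again holds with $c_t=0$.
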